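\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\Sat}[1]{$k$-\textsc{Sat}-$(#1)$}
\newcommand{\ASat}[1]{$k$-\textsc{Sat}$_A$-$(#1)$}
\newcommand{\MSat}[1]{\textsc{Monotone} $k$-\textsc{Sat}-$(#1)$}
\newcommand{\mon}{\mathrm{mon}}

\title{The jump from trivial to NP-complete in\\
\Sat{p,q} and \MSat{p,q},\\ up to polynomial factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider Boolean formulas in which (i) each clause contains $k$ distinct variables, (ii) the number of unnegated literals in a clause lies in a prescribed set $A$, and (iii) each variable appears at most $p$ times unnegated and at most $q$ times negated. For all $k \geq 3$ and all $A$, we give an explicit criterion that locates the jump from trivial to NP-complete up to a factor $O(k^5)$ in $p$ and $q$.

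The criterion has an unexpected consequence. Let $q = \lceil 2^{\theta k}\rceil$ for a fixed $\theta \in (0,1)$. If all clauses are allowed, then the critical value of $p$ is $2^k$, up to polynomial factors, for every $\theta \geq 1/2$, and it is exponentially larger for $\theta < 1/2$. For monotone formulas it is $(1-2^{-\theta})^{-k}$, up to polynomial factors, which is exponentially larger again.

In two ranges we determine the threshold up to a factor $1+o(1)$ as $k \to \infty$. (1) For $q=1$, it is $\max_j j^{k+1-j}/(ek)$ if all clauses are allowed, and $k^{k-1}/(ek)$ for monotone formulas. (2) If all clauses are allowed and $p$ and $q$ are both of order $2^k/k$, then the jump occurs at $p+q = (2/e+o(1))2^k/k$, whatever the ratio of $p$ and $q$.
\end{abstract}

\section{Introduction}

A reduction from the satisfiability problem is easier to design if variables appear rarely and with predictable signs. It is therefore natural to ask how far such restrictions can be pushed. Building on work of Tovey~\cite{tovey84}, Kratochv\'il, Savick\'y and Tuza~\cite{kst93} proved that $k$-\textsc{Sat} with at most $s$ appearances per variable, where $k \geq 3$, is either \emph{trivial} (all instances are satisfiable) or NP-complete. Gebauer, Szab\'o and Tardos~\cite{gst16} showed that this jump occurs at $s=(2/e+o(1))2^k/k$. Their construction treats the two signs of a variable alike. In applications, however, one often needs a bound $p$ on the unnegated appearances and a separate bound $q$ on the negated ones, and one may also need each clause to be monotone.

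For $k=3$, these finer questions were settled one case at a time. Berman et al.~\cite{berman03} proved hardness for $(p,q)=(2,2)$. Darmann and D\"ocker~\cite{darmann21} proved it for $(3,1)$ and for monotone formulas with $(5,1)$. D\"ocker~\cite{doecker19}, whose paper is our starting point, settled the monotone case $(2,2)$ by an unsatisfiable instance built from computer-generated gadgets. Recently, de Haan and Van Santvliet~\cite{dehaan26} showed that the monotone case $(4,1)$ is trivial. Zhang, Peitl and Szeider~\cite{zhang24} established that a jump exists for general $k$, $p$ and $q$. We know of no earlier result that locates it for general $k$ when $p$ and $q$ are far apart.

In this article, we locate it up to polynomial factors for all $k$, $p$ and $q$, and for every restriction on the number of unnegated literals in a clause. Let $A \subseteq \{0,\ldots,k\}$ be the nonempty set of permitted numbers, so that $A=\{0,k\}$ describes monotone formulas. By symmetry we may assume $p \geq q$. With $0^0=1$, put
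\begin{equation}\label{eq:Lambda}
\lambda_a(\rho) := \min\{q,\,p\rho^a\}\,(1-\rho)^{k-a},
\qquad
\Lambda := \min_{0\leq\rho\leq 1}\ \max_{a\in A}\ \lambda_a(\rho).
\end{equation}
Our main result (Theorem~\ref{thm:criterion}) states that, for $k \geq 3$, the problem is trivial if $\Lambda \leq 1/(2ek)$ and NP-complete if $\Lambda \geq 54k^4$. Thus, whenever the first condition fails, multiplying $p$ and $q$ by $294k^5$ yields an NP-complete problem.

Let $t(k,q)$ be the largest $p$ for which the problem with all clauses allowed is trivial, and let $t_\mon(k,q)$ be its monotone counterpart. Table~\ref{table:overview} lists what we obtain for these thresholds. Two features do not show when only the total number of appearances is bounded. First, the number of negations per variable can be lowered from about $2^k$ to $2^{k/2}$ at a merely polynomial cost in $p$, and the exponent $1/2$ is best possible. Second, monotonicity changes the threshold by a polynomial factor at most in the balanced case, but by an exponential factor for $q=\lceil 2^{\theta k}\rceil$ with $0<\theta<1$, and by $(\ln k)^{(1+o(1))k}$ for $q=1$. At the two ends of the range we use separate arguments to obtain the leading constant (Theorems~\ref{thm:one} and~\ref{thm:comparable}).

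\begin{table}[ht]
\centering
\footnotesize
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
Range & $t(k,q)$ & $t_\mon(k,q)$ & Source\\
\hline\hline
$k=3$, $q=1$ & $2$ & $4$ & \cite{darmann21,dehaan26,tovey84}\\
\hline
$k=3$, $q=2$ & $1$ & $1$ & \cite{berman03,doecker19,tovey84}\\
\hline\hline
$q=1$ & $\sim \max_j j^{k+1-j}/(ek)$ & $\sim k^{k-1}/(ek)$ & Thm.~\ref{thm:one}\\
\hline
$\log q=o(k)$ & \multicolumn{2}{c|}{$(k/\log(2q))^{(1+o(1))k}$} & Cor.~\ref{cor:subexp}\\
\hline
$q=\lceil 2^{\theta k}\rceil$, $0<\theta<\frac12$ & $\approx 2^{g(\theta)k}$, $g(\theta)>1$ & $\approx(1-2^{-\theta})^{-k}$ & Cor.~\ref{cor:exp}\\
\hline
$q=\lceil 2^{\theta k}\rceil$, $\frac12\leq\theta<1$ & $\approx 2^k$ & $\approx(1-2^{-\theta})^{-k}$ & Cor.~\ref{cor:exp}\\
\hline
$q\sim c\,2^k/k$, $0<c<\frac2e$ & $\sim(\frac2e-c)\,2^k/k$ & $\approx 2^k$ & Thms.~\ref{thm:criterion},~\ref{thm:comparable}\\
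\hline
\end{tabular}
\caption{The largest number of unnegated appearances for which all instances are satisfiable. In the lower five rows $k\to\infty$, and $\theta$ and $c$ are fixed. The symbol $\sim$ means equality up to a factor $1+o(1)$, and $\approx$ means equality up to a factor polynomial in $k$. The function $g$ is defined in~\eqref{eq:g}.}
\label{table:overview}
\end{table}

We do not close the polynomial window in general. For monotone formulas with $p=q$, doing so would determine the order of the least maximum degree of a $k$-uniform hypergraph that is not 2-colorable. This problem goes back to Erd\H{o}s and Lov\'asz~\cite{el75}. The degree is $\Omega(2^k/\sqrt{k\log k})$ by Radhakrishnan and Srinivasan~\cite{rs00} and $O(k2^k)$ by the random construction of Erd\H{o}s~\cite{erdos64}, and we improve neither bound.

Several of our tools are known. We prove satisfiability with a weighted form of the counting argument of Rosenfeld~\cite{rosenfeld20} and Wanless and Wood~\cite{ww22}, and the lower bound on $t_\mon(k,1)$ is a case of the latter authors' theorem on independent transversals. Our covering families come from the construction in~\cite{erdos64}. Trees that are pruned at a slowly increasing rate are the basic idea of~\cite{gst16}. Related constructions for independent transversals in hypergraphs of fixed uniformity are due to Groenland et al.~\cite{groenland23} and to Song and Wang~\cite{song26}. What we add is a chain of enforcers that raises the density of false variables, a matching rule for shortening clauses, the optimization over clause shapes for $q=1$, and a way of shifting appearances from one sign to the other.

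Section~\ref{sec:prelim} fixes the notation and reduces NP-completeness to the existence of one unsatisfiable instance. The criterion is proved in Section~\ref{sec:criterion}. Sections~\ref{sec:one}, \ref{sec:larger} and~\ref{sec:comparable} then go through Table~\ref{table:overview} in order of increasing $q$. Two auxiliary lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

A \emph{clause} is a set of literals over distinct variables, and a \emph{formula} is a finite set of clauses. A clause with $k$ literals is a \emph{$k$-clause}. Its \emph{shape} is the number of its unnegated literals. A clause is \emph{positive} if no literal is negated, \emph{negative} if all literals are negated, and \emph{monotone} in both cases. We write $\log$ for the logarithm to base~2. Let $k\geq3$ and $p,q\geq1$ be integers, and let $\emptyset \neq A\subseteq\{0,\ldots,k\}$.

\begin{center}
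\noindent\fbox{\parbox{.95\textwidth}{
\noindent\ASat{p,q}\\
\noindent{\bf Input.} A formula such that (i) each clause is a $k$-clause whose shape lies in $A$, and (ii) each variable appears unnegated in at most $p$ clauses and negated in at most $q$ clauses.\\
\noindent{\bf Question.} Is the formula satisfiable?
}}
\end{center}

We write \Sat{p,q} if $A=\{0,\ldots,k\}$, and \MSat{p,q} if $A=\{0,k\}$.

\medskip
\noindent{\bf Remark.} In~\cite{darmann21,doecker19} the pair $(p,q)$ prescribes exact numbers of appearances. As in~\cite{zhang24}, we use it for upper bounds.

\medskip
We use the bounded differences inequality~\cite{mcdiarmid89} in the following form. If $Y$ is a function of $N$ independent random variables, and changing one of them changes $Y$ by at most $c$, then each of the events $Y \geq \mathbb{E}Y+s$ and $Y \leq \mathbb{E}Y-s$ has probability at most $\exp(-2s^2/(Nc^2))$ for $s>0$.

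\medskip
\noindent{\bf Enforcers.} An \emph{enforcer} is a formula that restricts the values of some distinguished variables~\cite{berman03}. The argument of~\cite{kst93} (see also~\cite{darmann21,zhang24}) obtains enforcers from any unsatisfiable instance. We check that it works for every $A$.

Let $\mathcal{U}$ be a minimally unsatisfiable instance of \ASat{p,q}. A set of $k$-clauses with at most $k$ appearances per variable is satisfiable~\cite{tovey84}. So, exchanging the signs if necessary, we may assume $p\geq2$. Neither constant assignment satisfies $\mathcal{U}$, hence $\mathcal{U}$ has a positive clause $C$ and a negative clause $C'$, and $0,k\in A$. The formula $\mathcal{U}\setminus\{C\}$ is satisfiable and forces the variables of $C$ to be false, and each of them has an unnegated appearance to spare. The formula $\mathcal{U}\setminus\{C'\}$ has the opposite property. Using new copies of these two enforcers, we can pad any shorter monotone clause to a monotone $k$-clause.

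Now take an instance of \textsc{3-Sat}. For a variable $z$ with $m$ appearances, introduce variables $y_i,y_i'$ and the clauses $\{\overline{y_i},\overline{y_i'}\}$ and $\{y_i',y_{i+1}\}$, with indices modulo $m$. These clauses say that all $y_i$ have one value and all $y_i'$ have the other. Replace the $i$th appearance of $z$ by $y_i$ if it is unnegated and by $y_i'$ if it is negated. The resulting formula is monotone and equisatisfiable with the given one. Each variable appears at most twice unnegated and once negated. Padding its clauses proves the following.

\begin{prop}\label{prop:jump}
Let $k\geq3$. If \ASat{p,q} has an unsatisfiable instance, then it is NP-complete.
\end{prop}

\section{Construction of unsatisfiable instances of \ASat{p,q}}\label{sec:criterion}

Throughout this section $k\geq3$ and $p\geq q\geq1$. The parameter $\rho$ in~\eqref{eq:Lambda} stands for a proportion of false variables. Suppose that a block of variables is known to contain this proportion. If $\lambda_a(\rho)$ is large, then clauses of shape $a$ can force a slightly higher proportion in one of many new blocks. If every $\rho$ has such a shape, the proportion rises until a positive clause is falsified.

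Assume that $\Lambda\geq54k^4$. Since $\lambda_a(0)=0$ for $a>0$ and $\lambda_a(1)=0$ for $a<k$, we have $0,k\in A$ and $p \geq q\geq54k^4$. A \emph{block} is a set of $n:=k^3$ variables. For $0\leq b\leq k$ and $k^2\leq m\leq n$, Lemma~\ref{lem:cover} in the appendix provides a family $\mathcal{F}(b,m)$ of $b$-subsets of a block such that
\begin{itemize}
\item every $m$-subset of the block contains a member of the family,
\item the family has at most $3n(m/n)^{-b}$ members, and
\item every variable lies in at most $18k(m/n)^{-b}$ members.
\end{itemize}

For $m=n-k^2,\ldots,k^2$, in decreasing order, we construct an instance $\mathcal{E}_m(V)$ of \ASat{p,q} with a distinguished block $V$. It has two properties:
\begin{enumerate}
\item[(E1)] No variable of $V$ appears negated.
\item[(E2)] No satisfying assignment sets $m$ or more variables of $V$ false.
\end{enumerate}

For $m=n-k^2$, take the members of $\mathcal{F}(k,n-k^2)$ on $V$ as positive clauses. Both properties hold, and each variable appears at most $18k(1-1/k)^{-k}\leq72k\leq p$ times.

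Next, let $k^2\leq m<n-k^2$ and $\rho:=m/n$. Choose $a\in A$ with $\lambda_a(\rho)\geq54k^4$. For every member $W$ of $\mathcal{F}(a,m)$ on $V$, take a copy $\mathcal{E}_{m+1}(V_W)$ on new variables. For every member $N$ of $\mathcal{F}(k-a,n-m)$ on $V_W$, add the clause
\[
W\cup\{\overline{z}\mid z\in N\},
\]
which has shape $a$. Let $\mathcal{E}_m(V)$ consist of all these copies and clauses. Property (E1) is clear. A variable of $V$ appears at most
\[
18k\rho^{-a}\cdot3n(1-\rho)^{-(k-a)}=54k^4\rho^{-a}(1-\rho)^{-(k-a)}\leq p
\]
times. A variable of $V_W$ receives no new unnegated appearance. By (E1) for its copy, it appears negated at most $18k(1-\rho)^{-(k-a)}\leq q$ times.

To see (E2), suppose that a satisfying assignment sets at least $m$ variables of $V$ false. Then some $W$ is entirely false, so no $N$ on $V_W$ is entirely true. Hence fewer than $n-m$ variables of $V_W$ are true, and at least $m+1$ are false. This contradicts (E2) for $\mathcal{E}_{m+1}(V_W)$.

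Finally, we add to $\mathcal{E}_{k^2}(V)$ the members of $\mathcal{F}(k,n-k^2)$ on $V$ as negative clauses. Each variable of $V$ is then negated at most $72k\leq q$ times. These clauses force more than $k^2$ variables of $V$ to be false, which (E2) excludes.

\begin{prop}\label{prop:unsat}
Let $k\geq3$ and $p\geq q$. If $\Lambda\geq54k^4$, then \ASat{p,q} has an unsatisfiable instance.
\end{prop}

\noindent{\bf Remark.} The blocks form a tree, and a mixed clause takes its unnegated variables from one block and its negated variables from a child of that block. Complementing the variables of all blocks at odd depth therefore gives a \emph{monotone} unsatisfiable formula in which each variable obeys either the bounds $(p,q)$ or the bounds $(q,p)$.

\subsection*{The instances that are always satisfiable}

We use the following counting principle (Lemma~\ref{lem:count} in the appendix). Suppose that one element is to be chosen from each of finitely many disjoint finite sets $D_i$. A \emph{pattern} is a forbidden nonempty set of choices, at most one from each $D_i$. Give each element a nonnegative weight, and give each pattern the product of the weights of its elements. If, for all $i$,
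\begin{equation}\label{eq:count}
(\text{total weight of }D_i)-(\text{total weight of the patterns meeting }D_i)\geq1,
\end{equation}
then some choice contains no pattern.

Assume now that $\Lambda\leq1/(2ek)$, and let $\rho$ attain the minimum in~\eqref{eq:Lambda}. Consider any instance. For each variable $z$, let $D_z$ consist of the choices ``$z$ is false'' and ``$z$ is true'', with weights $(1+1/k)\rho$ and $(1+1/k)(1-\rho)$. A clause of shape $a$ gives one pattern, according to the following rule.
\begin{itemize}
\item If $q\leq p\rho^a$, we \emph{discard its unnegated literals} and forbid that all its negated variables are true. This pattern is nonempty, because $a=k$ would give $\lambda_a(\rho)=q\geq1$. Its weight is at most $e(1-\rho)^{k-a}\leq e\Lambda/q$.
\item If $q>p\rho^a$, we forbid the falsifying assignment of the whole clause. This pattern has weight at most $e\rho^a(1-\rho)^{k-a}\leq e\Lambda/p\leq e\Lambda/q$.
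\end{itemize}
An unnegated appearance of $z$ takes part in a pattern only in the second case. So the patterns meeting $D_z$ have total weight at most
\[
p\cdot\frac{e\Lambda}{p}+q\cdot\frac{e\Lambda}{q}\leq\frac1k,
\]
and \eqref{eq:count} holds. An assignment that contains no pattern satisfies the instance. Together with Propositions~\ref{prop:jump} and~\ref{prop:unsat}, this proves our main result.

\begin{thm}\label{thm:criterion}
Let $k\geq3$, $p\geq q\geq1$ and $\emptyset\neq A\subseteq\{0,\ldots,k\}$, and define $\Lambda$ by~\eqref{eq:Lambda}.
\begin{enumerate}
\item[(a)] If $\Lambda\leq1/(2ek)$, then every instance of \ASat{p,q} is satisfiable.
\item[(b)] If $\Lambda\geq54k^4$, then \ASat{p,q} is NP-complete.
\end{enumerate}
\end{thm}

\section{On formulas with one negation per variable}\label{sec:one}

Part (b) of Theorem~\ref{thm:criterion} can apply only if $q\geq54k^4$. For $q=1$ we use a different construction, which turns out to be asymptotically optimal. In this section $k$ is large and
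\[
M:=\max_{1\leq j\leq k}j^{k+1-j},
\]
where $j$ ranges over the integers. The choice $j=\lceil k/\ln k\rceil$ gives $\ln M\geq k\ln k-k\ln\ln k-k$. Call $j$ \emph{central} if
\[
k^{2/3}\leq j\leq k(2+\ln\ln k)/\ln k.
\]
Below this range $(k+1-j)\ln j$ is at most $\frac23k\ln k$, and above it at most $(k+1)\ln k-k\ln\ln k-2k$. Hence
\begin{equation}\label{eq:central}
j^{k+1-j}\leq ke^{-k}M\quad\text{if $j$ is not central.}
\end{equation}
In particular, the maximum is attained at a central $j$, and $\ln M=k\ln k-(1+o(1))k\ln\ln k$. We also need that, for $d\geq1$,
\begin{equation}\label{eq:peak}
\frac{j^{d+1}}{e(d+1)}\leq\max_{0\leq\beta\leq j}(j-\beta)\beta^d=\frac{j^{d+1}d^d}{(d+1)^{d+1}}\leq\frac{j^{d+1}}{ed},
\end{equation}
where the maximum is attained at $\beta=jd/(d+1)$.

\subsection*{Satisfiable instances}

Consider an instance of \Sat{p,1}. For a clause $C$, let $D_C$ consist of the variables negated in $C$ and one new symbol $\bot_C$. These sets are disjoint. The pattern of $C$ consists of $\bot_C$ and the unnegated variables of $C$. We omit it if one of these variables lies in no set $D_{C'}$, or if two of them lie in the same set, since they can then never be chosen together.

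Given a choice that contains no pattern, set the chosen variables false and all others true. If a variable was chosen from $D_C$, it satisfies $C$. If $\bot_C$ was chosen, some unnegated variable of $C$ is true. So it suffices to verify~\eqref{eq:count}.

Let $j$ attain the maximum $M$, and put
\[
d:=k-j,\qquad\beta:=\frac{jd}{d+1},\qquad\sigma:=\beta^{d+1}-\beta^d,\qquad w:=\frac{1}{\beta^d+j\sigma-1}.
\]
Each variable gets weight $1/\beta$. If $C$ has $i$ negated variables, then $\bot_C$ gets weight $w\beta^{k-i}$. Thus every pattern has weight $w$, and at most $1+ip$ patterns meet $D_C$. Suppose that $p\leq(j-\beta)\sigma/\beta$. Then $\beta(p+\sigma)\leq j\sigma\leq1/w$, that is, $1/\beta-pw\geq w\sigma$. The function $i\mapsto\beta^{k-i}$ is convex, so $\beta^{k-i}\geq\beta^d+(j-i)\sigma$ for all integers $i$, with equality at $j-1$ and $j$. The left-hand side of~\eqref{eq:count} is therefore at least
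\[
i\Bigl(\frac1\beta-pw\Bigr)+w(\beta^{k-i}-1)\geq iw\sigma+w\bigl(\beta^d+(j-i)\sigma-1\bigr)=1.
\]
Since $(j-\beta)\sigma/\beta=(1-1/\beta)(j-\beta)\beta^d$ and $\beta\to\infty$, it follows from~\eqref{eq:peak} that $t(k,1)\geq(1-o(1))M/(ek)$.

In the monotone case we argue as in~\cite{ww22}. The sets $D_C$ are the variable sets of the negative clauses. The patterns are the positive clauses, with the same omissions as above, and each variable has weight $1/(k-1)$. Condition~\eqref{eq:count} holds if $k/(k-1)-kp(k-1)^{-k}\geq1$. Hence
\[
t_\mon(k,1)\geq\bigl\lfloor(k-1)^{k-1}/k\bigr\rfloor\geq\bigl\lfloor k^{k-1}/(ek)\bigr\rfloor.
\]

\subsection*{Unsatisfiable instances}

Take a finite rooted tree in which every node has at most $k$ children, and every node of depth less than $k$ has exactly $k$ children. Its edges are our variables. A node with $i$ children gives a $k$-clause. This clause contains the $i$ edges to the children negated, and the last $k-i$ edges on the path from the root unnegated. Every variable is negated exactly once. The formula is unsatisfiable: given an assignment, walk down from the root along false edges as long as possible, and observe that the clause of the last node is falsified.

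For an edge $z$, let $N_s$ be the number of nodes that lie $s-1$ levels below its lower end, in the subtree of that end. Thus $N_1=1$. Such a node uses $z$ unnegated exactly if it has at most $k-s$ children.

We build the tree level by level, ordering each level from left to right. Let $K:=k^k$. The levels are grouped into stages of $k$ consecutive levels, and the levels of stage $r=0,1,\ldots,kK$ have the parameter $\beta=k-r/K$. The $\ell$th node of such a level gets
\[
\lfloor\ell\beta\rfloor-\lfloor(\ell-1)\beta\rfloor
\]
children. So the number of children of $N$ consecutive nodes differs from $\beta N$ by less than~1. All nodes in stage 0 have $k$ children, and the tree is finite because the last parameter is~0.

Fix an edge $z$, let $\beta$ be the parameter of its lower end, and put $j:=\max\{1,\lceil\beta\rceil\}$ and $d:=k-j$. The $k$ levels in which $z$ can be used unnegated have parameter $\beta$ or $\beta-1/K$, so their nodes have $j-1$ or $j$ children. The nodes counted by $N_s$ are consecutive. Therefore $N_{s+1}\leq\beta N_s+1$, and
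\[
N_s\leq[s]:=1+\beta+\dots+\beta^{s-1}\leq K\qquad(1\leq s\leq k).
\]
No node with $s>d+1$ uses $z$. For $s=d+1$, only the nodes with $j-1$ children do, and there are at most $(j-\beta+1/K)N_{d+1}+1$ of them. The number of unnegated appearances of $z$ is thus at most
\[
(j-\beta)[d+1]+\sum_{s=1}^d[s]+2.
\]
If $j$ is not central, this is at most $k^2j^d+2=o(M/k)$ by~\eqref{eq:central}. If $j$ is central, then $\beta\geq k^{2/3}-1$ and $d=(1-o(1))k$. In that case the first term is at most $(1+o(1))M/(ek)$ by~\eqref{eq:peak}, and the sum is $O(j^{d-1})=O(M/j^2)=o(M/k)$. Hence $t(k,1)\leq(1+o(1))M/(ek)$.

To obtain a monotone formula, we keep the stages but give the $\ell$th node
\[
k\bigl(\lfloor\ell\beta/k\rfloor-\lfloor(\ell-1)\beta/k\rfloor\bigr)\in\{0,k\}
\]
children. The number of children of $N$ consecutive nodes now differs from $\beta N$ by less than $k$. We get $N_2\leq k$ and $N_{s+1}\leq\beta N_s+k$, and so $N_s\leq k[s-1]$ for $2\leq s\leq k$. Only leaves use $z$ unnegated. Among these $N_s$ nodes, at most
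\[
\frac{k-\beta+1/K}{k}N_s+1\leq(k-\beta)[s-1]+2
\]
are leaves. So $z$ appears unnegated at most $(k-\beta)\sum_{s=1}^{k-1}[s]+2k$ times. For $\beta<k/2$, this is at most $k^3(k/2)^{k-2}+2k=O(k^{k-3})$. For $\beta\geq k/2$, it is at most
\[
\bigl(1+O(1/k)\bigr)(k-\beta)\beta^{k-2}+2k\leq\bigl(1+O(1/k)\bigr)\frac{k^{k-1}}{ek}
\]
by~\eqref{eq:peak}. Both upper bounds match the lower bounds.

\begin{thm}\label{thm:one}
As $k\to\infty$, the thresholds at which \Sat{p,1} and \MSat{p,1} jump from trivial to NP-complete are
\[
t(k,1)=\frac{1+o(1)}{ek}\max_{1\leq j\leq k}j^{k+1-j}
\qquad\text{and}\qquad
t_\mon(k,1)=\frac{1+O(1/k)}{ek}\,k^{k-1}.
\]
\end{thm}

\section{On the thresholds for larger $q$}\label{sec:larger}

We now evaluate the criterion for our two main choices of $A$. Formula~\eqref{eq:Lambda} makes sense for real $p\geq q>0$. The value $\Lambda$ is nondecreasing in $p$, and multiplying $p$ and $q$ by a common factor multiplies $\Lambda$ by that factor.

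For $0<\rho\leq1/2$, write $u:=-\log(1-\rho)$ and $v:=-\log\rho$, so that $u\leq1\leq v$. For $0<\theta\leq1$, define
\begin{equation}\label{eq:g}
g(\theta):=\max_{0<\rho\leq1/2}\Bigl(v-\theta\Bigl(\frac vu-1\Bigr)\Bigr),
\qquad
g_\mon(\theta):=-\log(1-2^{-\theta}).
\end{equation}
The maximum exists, since the expression tends to $-\infty$ as $\rho\to0$. The choice $\rho=1/2$ shows $g\geq1$. As a maximum of nonincreasing linear functions, $g$ is nonincreasing and convex, and hence locally Lipschitz on $(0,1)$.

First let $A=\{0,k\}$. The function $\lambda_0$ decreases and $\lambda_k$ does not, so the minimum is attained where they meet. This gives
\[
\Lambda=\bigl(p^{-1/k}+q^{-1/k}\bigr)^{-k}.
\]
In particular, $\Lambda=1$ for $q=2^{\theta k}$ and $p=2^{g_\mon(\theta)k}$. If $p/q$ is bounded by a polynomial in $k$, the formula gives $\Lambda=(1+o(1))2^{-k}\sqrt{pq}$.

Now let $A=\{0,\ldots,k\}$, $q=2^{\theta k}$ and $p=2^{g(\theta)k}$. We claim that $1/2\leq\Lambda\leq1$. For $0<\rho\leq1/2$ and a clause with $b$ negated literals,
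\[
\log\lambda_{k-b}(\rho)=\min\bigl\{\theta k-bu,\ (g(\theta)-v)k+b(v-u)\bigr\}.
\]
Let $\rho$ attain the maximum in~\eqref{eq:g}. Then the first term is at most 0 for $b\geq\theta k/u$, and the second is at most 0 for $b\leq\theta k/u$. So $\Lambda\leq1$. Conversely, take any $\rho\in[0,1]$. If $\rho\geq1/2$, then $\lambda_k(\rho)\geq1$. If $\rho\leq1-2^{-\theta}$, then $\lambda_0(\rho)\geq1$. In the remaining case $\theta<u<1$, and we choose $b=\lceil\theta k/u\rceil\leq k$. The first term is then at least $-1$ and the second at least 0. This proves the claim.

Put $c:=2ek$ and $C:=108k^4$. By scaling, Theorem~\ref{thm:criterion} yields
\begin{equation}\label{eq:sandwich}
\begin{aligned}
t(k,q)&\geq\bigl\lfloor c^{-1}\,2^{k\,g(\log(cq)/k)}\bigr\rfloor&&\text{if }cq\leq2^k,\\
t(k,q)&\leq C\,2^{k\,g(\log(q/C)/k)}&&\text{if }C<q\leq2^k.
\end{aligned}
\end{equation}
The same bounds hold for $t_\mon$ with $g_\mon$ in place of $g$.

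It remains to examine $g$. The inequality $g(1/2)\leq1$ is equivalent to $1/u+1/v\geq2$ for all $\rho \in (0,1/2]$. For $\rho<e^{-2}$ we already have $1/u>2$. For $\rho\geq e^{-2}$, the inequality follows from the convexity of $x\mapsto-1/\log x$ on $[e^{-2},1)$, applied to the points $\rho$ and $1-\rho$. Hence $g(\theta)=1$ for $\theta\geq1/2$. On the other hand, if $v=1+\delta$ with small $\delta>0$, then $u=1-\delta+O(\delta^2)$, and the expression in~\eqref{eq:g} equals $1+(1-2\theta)\delta+O(\delta^2)$. Hence $g(\theta)>1$ for $\theta<1/2$.

Finally, let $\theta<1$. The expression in~\eqref{eq:g} equals $\theta+v(1-\theta/u)$. It is at most $\theta<g_\mon(\theta)$ if $u\leq\theta$, and at most $v<g_\mon(\theta)$ if $u>\theta$. So $g(\theta)<g_\mon(\theta)$. For $q=\lceil 2^{\theta k}\rceil$, the arguments of $g$ in~\eqref{eq:sandwich} are $\theta+O(\log k/k)$, and we obtain the following.

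\begin{cor}\label{cor:exp}
Fix $0<\theta<1$, and let $q=\lceil2^{\theta k}\rceil$. Then
\[
\log t(k,q)=g(\theta)k+O(\log k),\qquad\log t_\mon(k,q)=g_\mon(\theta)k+O(\log k).
\]
Moreover, $1\leq g(\theta)<g_\mon(\theta)$, and $g(\theta)=1$ if and only if $\theta\geq1/2$.
\end{cor}

As $\theta\to0$, we have $g_\mon(\theta)=\log(1/\theta)+O(1)$, and the choice $u=\theta\log(1/\theta)$ shows $g(\theta)\geq(1-o(1))\log(1/\theta)$. If $\log q=o(k)$, the first line of~\eqref{eq:sandwich} therefore gives $\log t(k,q)\geq(1-o(1))k\log(k/\log(2q))$. For $q\geq k^{10}$, the second line gives the matching upper bound on $t_\mon$. For $q<k^{10}$, that bound follows from $t_\mon(k,q)\leq t_\mon(k,1)\leq k^k$, which holds for large $k$ by Theorem~\ref{thm:one}. Since $t\leq t_\mon$, this covers the subexponential range.

\begin{cor}\label{cor:subexp}
If $q\geq1$ and $\log q=o(k)$, then $t(k,q)$ and $t_\mon(k,q)$ are both of the form $(k/\log(2q))^{(1+o(1))k}$.
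\end{cor}

\section{On formulas with comparable $p$ and $q$}\label{sec:comparable}

Gebauer, Szab\'o and Tardos~\cite{gst16} proved that a set of $k$-clauses is satisfiable if each variable appears at most $\lfloor2^{k+1}/(e(k+1))\rfloor$ times. We show that this bound is asymptotically attained for every fixed division of the appearances between the two signs in which both shares are positive.

Take a complete binary tree of depth $D$. Give each inner node its own variable, and label the two edges below it with the two literals of this variable. A node of depth $n$ is described by the signs $x=x_1\cdots x_n\in\{+,-\}^n$ of the literals on its path. We will \emph{cut} some nodes of depth at least $k$, among them all nodes of depth $D$. Each cut node without a cut proper ancestor gives a clause, namely the last $k$ literals on its path. The resulting formula is unsatisfiable, since the path of false literals reaches such a node.

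The idea is to prefer clauses that begin with a long run of unnegated literals. Fix an integer $r\geq1$ and a number $0<\delta\leq1/4$, and let $\tau\in[0,1]$. The implied constants in the estimates for $k\to\infty$ may depend on $r$ and $\delta$, but not on $\tau$. For $i\geq2$, define
\[
\varphi_i(x):=1-\tau+\frac{4\tau}{r}\sum_{\ell=1}^r2^\ell\cdot\mathbf{1}\bigl[\,x_{i-1}=x_{i+\ell}={-}\ \text{ and }\ x_i=\dots=x_{i+\ell-1}={+}\,\bigr].
\]
This function depends only on $x_{i-1},\ldots,x_{i+r}$ and takes values in $[0,2^{r+2}]$. For uniformly random signs, the $\ell$th indicator has mean $2^{-\ell-2}$, so $\mathbb{E}\varphi_i=1$. We claim that
\begin{equation}\label{eq:flow}
\sum_{i=2}^n2^{i-n}\,\mathbb{E}[\varphi_i\mid x_1,\ldots,x_n]\leq2c(x_n),
\quad\text{where}\quad c(\pm):=1\pm\tau+\frac4r.
\end{equation}
The constant terms contribute at most $2(1-\tau)$. Consider an indicator with $i+\ell>n$. It can contribute only if $x_n={+}$ and $i$ is the start of the current run of plus signs. It then contributes $2^{i-n}\cdot2^{n-i-\ell}\cdot2^\ell\cdot4\tau/r=4\tau/r$. So these indicators contribute at most $4\tau$ if $x_n={+}$, and nothing otherwise. An indicator with $m:=i+\ell\leq n$ contributes either 0 or $2^{m-n}\cdot4\tau/r$, and for each $m$ at most one of them is nonzero. These add up to at most $8\tau/r$, which proves~\eqref{eq:flow}.

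Now we choose the cuts. Let $h_n:=\delta\max\{0,\lfloor n/k\rfloor-1\}$, and let $D=O(k\log k)$ be minimal with $h_{D-k}\geq4\ln k$.
\begin{itemize}
\item A node $x$ of depth $n\geq k$ is \emph{poor} if $\sum_{i=n-k+2}^{n-r}\varphi_i(x)<(1-\delta)k$.
\item Each node $x$ of depth $n$ with $2k\leq n<D$ is \emph{marked} independently with probability $h_n\varphi_{n-k+1}(x)/k$, which is less than 1 for large $k$. All nodes of depth $D$ are marked.
\end{itemize}
We cut all nodes that are poor or marked.

Consider the literal on the edge that enters a node $x$ of depth $n$. It can appear only in the clauses of $x$ and of its descendants of depth at most $n+k-1$. If $x$ is poor, it appears at most once, so assume that $x$ is not poor. Put $L:=\lceil7\log k\rceil$, and call a descendant of $x$ \emph{deep} if its depth lies in $[n+k-L,\,n+k-1]$. There are at most $2^{k-L}$ descendants of smaller depth. Moreover, only a fraction $e^{-\Omega(k)}$ of the deep descendants are poor. Indeed, for a random descendant of such a depth, the terms with $i\geq n+2$ in the defining sum have total mean $k-O(\log k)$, and changing one sign changes their sum by $O(1)$. So the bounded differences inequality applies.

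The literal therefore appears at most $Y+o(2^k/k)$ times, where $Y$ is the number of marked deep descendants that have no marked ancestor at any of the depths $n+L+1,\ldots,n+k-L-1$.

Suppose that $n\geq2k$ and that $k$ is so large that $L\geq r$. The marking probabilities at these depths involve the functions $\varphi_i$ with $n-k+L+2\leq i\leq n-L$, whose values are determined by $x$. Since $x$ is not poor, these values add up to at least $(1-\delta)k-O(L)\geq(1-2\delta)k$. As $h$ is nondecreasing, a deep descendant has no marked ancestor at these depths with probability at most
\[
e^{-(1-2\delta)h_n}.
\]
This bound also holds for $n<2k$, since then $h_n=0$.

If there are deep descendants of depth $D$, then $h_n\geq4\ln k$, and they contribute at most $2^k/k^2$ to $\mathbb{E}Y$. Any other deep descendant $y$ that can be marked has depth $i+k-1$ for some $2\leq i\leq n$. It is marked with probability at most $(h_n+\delta)\varphi_i(y)/k$, independently of its ancestors. There are $2^{k-1+i-n}$ descendants of this depth. Using~\eqref{eq:flow}, we get
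\begin{align*}
\mathbb{E}Y&\leq c(x_n)\,(h_n+\delta)\,e^{-(1-2\delta)h_n}\,\frac{2^k}{k}+\frac{2^k}{k^2}\\
&\leq c(x_n)\Bigl(\frac{1}{e(1-2\delta)}+\delta\Bigr)\frac{2^k}{k}+\frac{2^k}{k^2}.
\end{align*}
Grouping the descendants by their ancestor of depth $n+L$, we see that $Y$ is a sum of $2^L$ independent variables with values in $[0,2^{k-L}]$. So $Y$ exceeds its mean by $2^k/k^2$ with probability at most $\exp(-2^{L+1}/k^4)\leq\exp(-2k^3)$. The tree has only $2^{O(k\log k)}$ nodes. Hence, for some marking, no such deviation occurs. We obtain an unsatisfiable formula in which every literal of sign $\pm$ appears at most
\begin{equation}\label{eq:loads}
\Bigl(1\pm\tau+\frac4r\Bigr)\Bigl(\frac{1}{e(1-2\delta)}+\delta\Bigr)\frac{2^k}{k}+o\Bigl(\frac{2^k}{k}\Bigr)
\end{equation}
times.

Given $\varepsilon>0$, choose $r$ and $\delta$ so that \eqref{eq:loads} is at most $((1\pm\tau)/e+\varepsilon/2)2^k/k$ for all $\tau$ and all large $k$. Let $p=P\,2^k/k$ and $q=Q\,2^k/k$ with $P\geq Q\geq\varepsilon$ and $P+Q\geq2/e+\varepsilon$. Define $\tau$ by
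\[
\frac{1-\tau}{e}=\min\Bigl\{Q-\frac\varepsilon2,\ \frac1e\Bigr\}.
\]
Then $(1+\tau)/e\leq P-\varepsilon/2$, so the formula is an instance of \Sat{p,q}. The case $p<q$ is symmetric, and Proposition~\ref{prop:jump} gives our last result.

\begin{thm}\label{thm:comparable}
For every $\varepsilon>0$ and all sufficiently large $k$, the problem \Sat{p,q} is NP-complete whenever
\[
\min\{p,q\}\geq\varepsilon\,\frac{2^k}{k}\qquad\text{and}\qquad p+q\geq\Bigl(\frac2e+\varepsilon\Bigr)\frac{2^k}{k}.
\]
Together with the bound of~\cite{gst16}, this gives $t(k,q)=(2/e-c+o(1))2^k/k$ for $q=(c+o(1))2^k/k$ and fixed $0<c<2/e$.
\end{thm}

\appendix

\section{Proofs}

The first lemma is the random construction of Erd\H{o}s~\cite{erdos64} with a bound on the degrees added. The second is a weighted form of the counting argument in~\cite{rosenfeld20,ww22}.

\begin{lem}\label{lem:cover}
Let $k\geq3$, $n=k^3$, $0\leq b\leq k$ and $k^2\leq m\leq n$, and put $\sigma=m/n$. There is a family of at most $3n\sigma^{-b}$ subsets of size $b$ of an $n$-set such that every $m$-subset contains a member and every element lies in at most $18k\sigma^{-b}$ members.
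\end{lem}

\begin{proof}
For $b=0$, take $\{\emptyset\}$. Otherwise draw $\lceil2n\sigma^{-b}\rceil\leq3n\sigma^{-b}$ subsets of size $b$ independently and uniformly. Each of them lies in a given $m$-set with probability
\[
\prod_{i=0}^{b-1}\frac{m-i}{n-i}\geq\sigma^b\Bigl(1-\frac{b^2}{2m}\Bigr)\geq\frac{\sigma^b}{2}.
\]
So some $m$-set contains none of them with probability at most $2^ne^{-n}<1/2$. The number of drawn sets that contain a given element is binomially distributed with mean $\mu\leq3k\sigma^{-b}$. By the Chernoff bound, it reaches $s:=18k\sigma^{-b}$ with probability at most $(e\mu/s)^s\leq2^{-18k}$. Since $n2^{-18k}<1/2$, some outcome has all required properties.
\end{proof}

\begin{lem}\label{lem:count}
Let $(D_i)_{i\in I}$ be finitely many disjoint finite sets whose elements have weights $x(c)\geq0$. Let $\mathcal{P}$ be a family of nonempty subsets of $\bigcup_iD_i$, each of which meets every $D_i$ at most once, and put $x(P):=\prod_{c\in P}x(c)$. If
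\[
\sum_{c\in D_i}x(c)-\sum_{P\in\mathcal{P}:\ P\cap D_i\neq\emptyset}x(P)\geq1\qquad\text{for all }i\in I,
\]
then one can choose an element from each $D_i$ so that the chosen set contains no member of $\mathcal{P}$.
\end{lem}

\begin{proof}
For $J\subseteq I$, call a choice of one element from each $D_i$ with $i\in J$ \emph{good} if it contains no member of $\mathcal{P}$. The weight of a choice is the product of the weights of its elements. Let $Z(J)$ be the total weight of the good choices, so $Z(\emptyset)=1$. We prove by induction on $|J|$ that $Z(J)\geq Z(J\setminus\{i\})$ for all $i\in J$.

Extend the good choices for $J\setminus\{i\}$ in all possible ways by an element of $D_i$. The extensions have total weight $Z(J\setminus\{i\})\sum_{c\in D_i}x(c)$. An extension that is not good contains some $P\in\mathcal{P}$ that meets $D_i$. Removing $P$ from it leaves a good choice for the set $J_P\subseteq J\setminus\{i\}$ of those indices in $J$ whose sets are disjoint from $P$. The extensions containing $P$ thus have total weight at most $x(P)Z(J_P)$, which is at most $x(P)Z(J\setminus\{i\})$ by the induction hypothesis. Subtracting these weights and using the assumption, we get $Z(J)\geq Z(J\setminus\{i\})$. In particular $Z(I)\geq1$, so a good choice for $I$ exists.
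\end{proof}

\end{document}
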